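# A Parameterized Approximation Threshold for Covering Points by Strips

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a set of $n$ points in the plane, and let $w^*$ be the smallest width of $k$ congruent strips that cover $S$. Agarwal and Procopiuc obtain covers of width at most $w^*$ by computing a wider cover and cutting its strips lengthwise. Applied to a known approximation scheme, cutting yields $2k$ strips in $f(k)\,n\log n$ expected time. We ask whether fewer strips can be found in fixed-parameter time, and prove three results. (i) For every fixed $\varepsilon>0$, it is W[1]-hard to distinguish sets that $k$ strips of a given width cover from sets that $(2-\varepsilon)k$ such strips do not cover. (ii) For every fixed $0<\lambda\le1$, cutting yields $(\lfloor1/\lambda\rfloor+1)k$ strips of width at most $\lambda w^*$. No fixed-parameter algorithm improves this factor by a constant, unless Clique has a randomized fixed-parameter algorithm. (iii) The same lower bound holds for slabs in every fixed dimension. For cylinders of the optimal diameter in fixed dimension $d\ge3$, the best factor lies between $2$ and $d$, under the same assumption.

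## 1 Introduction

**Problem statement and motivation.** In the *$k$-line-center* problem, a set $S$ of $n$ points in the plane is to be covered by $k$ strips whose largest width is as small as possible. Let $w^*$ denote the optimal width. Agarwal and Procopiuc [1] relax the number of strips and keep the width. They first compute $O(k\log k)$ strips of width $6w^*$ and then slice each of them into six. They call the second step the *cutting technique*.

Cutting is a coarse operation. A cover of width $1.001w^*$ misses the target by a thin margin, yet cutting doubles its size. One might expect to do better by shifting the strips and letting a few extra strips pick up the remaining points. Since $k$ is small in the applications that motivate [1], we allow the running time to depend arbitrarily on $k$ and ask:

> How many strips of width at most $w^*$ can be found in time $f(k)\,n^{O(1)}$? Is there anything better than cutting?

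**Previous results.** Covering points by $k$ lines is NP-hard [15], and it was recently shown to be NP-hard to approximate the number of lines within any constant factor [17]. These results do not address our question, because covering by lines can be solved exactly in fixed-parameter time [13].

For positive width, Agarwal, Procopiuc, and Varadarajan [2] compute $k$ strips of width $(1+\varepsilon)w^*$ in $O(n\log n)$ expected time for fixed $k$ and $\varepsilon$. See [6] for a linear-time scheme when $k=2$, and [9] for slabs and integer inputs.

The closest result to ours is due to Giannopoulos, Knauer, Rote, and Werner [11]. They show that stabbing translates of a connected planar object by $k$ lines is W[1]-hard. For disks, this rules out finding exactly $k$ strips of width $w^*$. The exact least-squares version is W[1]-hard as well [4]. Chu *et al.* [5] rule out fixed-parameter approximation factors below $5/4$ for a different problem, stabbing rectangles of arbitrary sizes by axis-parallel lines. For congruent strips, we know of no earlier result that excludes a factor of $1.01$ in fixed-parameter time.

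**Our results.** We determine the best factor. For every integer $j\ge1$ and every fixed $\varepsilon>0$, it is W[1]-hard to distinguish between the following two cases (Theorem 4.5):

- $S$ can be covered by $k$ strips of width $w$;
- $S$ cannot be covered by $(j+1-\varepsilon)k$ strips of width $w/j$.

A cover by $jk$ strips of width $w^*/j$ always exists, and cutting finds one with $(j+1)k$ strips. Thus the factor lost by cutting is unavoidable, unless Clique has a randomized fixed-parameter algorithm. For deterministic algorithms, the assumption FPT $\ne$ W[1] suffices. The case $j=1$ says that the fixed-parameter approximation threshold for stabbing congruent disks by lines is $2$. The reduction uses very large values of $k$, and it says nothing about any particular small $k$.

The reduction must overcome three difficulties.

(i) An extra strip frees one optimal strip from all its constraints, and there are enough extra strips to free all but an $\varepsilon$-fraction. Every dense subset of the strips must therefore encode the whole Clique instance. We achieve this with the density Hales–Jewett theorem.

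(ii) Our constraints need three strip boundaries to pass through one point. The Hales–Jewett theorem supplies copies of a configuration at an unknown scale, and scaling destroys such incidences because the width stays fixed. We repair this with bundles of parallel strips.

(iii) The extra strips can lie anywhere. We repeat the constraints in a tensor product, so that a strip that is not aligned with a bundle affects almost none of the repetitions.

Several ideas are borrowed. Encoding a value in the offset of a line, with tests placed at crossings, comes from [8, 11]. Planar projections of the Hales–Jewett cube were used by Pach, Tardos, and Tóth [16] and, with the density theorem, by Alon [3]. The bundles adapt Graham's argument for monochromatic triangles of prescribed area [12]. Assigning linear combinations of vertex labels to the variables follows Lin [14].

Section 2 collects the tools and the upper bound. Section 3 builds a system of constraints, Section 4 realizes it by strips, and Section 5 treats slabs and cylinders.

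## 2 Preliminaries

A strip of *width* $w$ consists of the points in the plane within distance $w/2$ of a line, its *median*. Its *vertical width* is the length of its intersection with a vertical line. Slabs and cylinders in $\mathbb R^d$ are the corresponding neighborhoods of hyperplanes and lines; the width of a cylinder is called its *diameter*. We write $[m]=\{1,\dots,m\}$.

*Fixed-parameter time* means $f(k)$ times a polynomial in the input size, with $f$ computable. Upper bounds count arithmetic operations, as in the papers we cite. Deciding whether a graph has a clique of size $\kappa$ is W[1]-hard with parameter $\kappa$ [7].

We use two known theorems.

**Theorem 2.1** ([2]) *Given $n$ points in $\mathbb R^d$, an integer $k$, and $\varepsilon>0$, one can compute a cover by $k$ cylinders (strips, if $d=2$) whose diameter is at most $1+\varepsilon$ times the optimum. The expected time is $O(n\log n)$, where the constant depends on $k$, $d$, and $\varepsilon$.*

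Let $\Gamma$ be a finite alphabet. Take a word of length $N$ over $\Gamma\cup\{*\}$ with $s\ge1$ wildcards $*$. Substituting the same letter for all wildcards gives one word of $\Gamma^N$ for each letter. These words form a *combinatorial line*.

**Theorem 2.2** (Density Hales–Jewett theorem [10]) *For every $\Gamma$ and $\gamma>0$ there is an $N$ such that every set of at least $\gamma|\Gamma|^N$ words of $\Gamma^N$ contains a combinatorial line.*

Such an $N$ can be computed by exhaustive search. The upper bound for our problem is immediate.

**Lemma 2.3** *For fixed $0<\lambda\le1$, a cover of $S$ by $(\lfloor1/\lambda\rfloor+1)k$ strips of width at most $\lambda w^*$ can be computed in $f(k)\,n\log n$ expected time.*

**Proof:** Let $j=\lfloor1/\lambda\rfloor$, so that $(j+1)\lambda>1$. Apply Theorem 2.1 with $1+\varepsilon=(j+1)\lambda$, and cut each strip into $j+1$ equal strips. □

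We next write Clique as a system that involves only differences. Let $G$ be a graph on $[m]$, where $m\ge\kappa\ge2$, and put $\psi(u)=u+2mu^2$. For $1\le i'\le\kappa$, let $A_{0i'}=\psi([m])$. For $1\le i<i'\le\kappa$, let
$$A_{ii'}=\{\psi(u')-\psi(u)\mid u,u'\text{ are adjacent in }G\}.$$

**Lemma 2.4** *The system*
$$\xi_{i'}-\xi_i\in A_{ii'}\qquad(0\le i<i'\le\kappa)\tag{1}$$
*has a solution if and only if $G$ has a $\kappa$-clique. In that case it has an integer solution with $0\le\xi_i\le3m^3$.*

**Proof:** A clique $u_1,\dots,u_\kappa$ gives the solution $\xi_0=0$, $\xi_i=\psi(u_i)$. Conversely, any solution has $\xi_i-\xi_0=\psi(u_i)$ for some vertices $u_i$. The number $\psi(u')-\psi(u)$ determines $u'-u$, by reduction modulo $2m$, and hence also $u'^2-u^2$. If it is nonzero, it therefore determines $u$ and $u'$. So $u_i$ and $u_{i'}$ are adjacent for all $1\le i<i'\le\kappa$. □

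## 3 A Robust Constraint System

Fix an integer $j\ge1$ and a rational $0<\varepsilon<1$. From now on, $f(\kappa)$ denotes a computable function that may depend on $j$ and $\varepsilon$ and may change between occurrences.

### 3.1 Construction

**Gadgets.** Let $T=\lceil4/\varepsilon\rceil$. The elements of $[T]$ are called *rows*. For each pair of rows $t<t'$ we define a *gadget* $\Gamma_{tt'}$, with *ratio* $\mu=4(t'-t)$.

The gadget has letters $e_0,\dots,e_\kappa$. For each pair $0\le i<i'\le\kappa$ it has six further letters $p^\pm,q^\pm,r^\pm$; we suppress their dependence on $i,i'$. The letters $p^+,q^+,r^-$ have row $t'$, and all other letters have row $t$. The *links* of the gadget are, for each $i<i'$, the five pairs and two triples
$$\{p^\pm,e_i\},\quad\{q^\pm,e_{i'}\},\quad\{r^+,r^-\},\qquad(p^+,q^+,r^+),\quad(p^-,q^-,r^-).$$
The alphabet $\Gamma$ is the disjoint union of all the gadgets.

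**Variables.** Let $N$ be given by Theorem 2.2 for $\Gamma$ and $\gamma=\varepsilon/(2T^2)$. Put
$$k_0=T|\Gamma|^N,\qquad C=\left\lceil\frac{2(j+1)^2(T+1)k_0}{\varepsilon}\right\rceil,\qquad k=T|\Gamma|^{NC},\qquad Z=12TNCm^3 .$$
An *address* is a sequence $a=(b_1,\dots,b_C)$ of words in $\Gamma^N$. A *variable* is a pair $(a,t)$ of an address and a row, and it takes an integer value in $[-Z,Z]$. There are $k$ variables.

A *block in window $c$* is a set of addresses obtained by fixing all the words except $b_c$. We identify it with $\Gamma^N$. Each block has $k_0$ variables, each address lies in one block per window, and there are $Ck/k_0$ blocks. Two different blocks share at most one address.

**Constraints.** Consider a block and a combinatorial line in it with $s$ wildcards. Each letter $g$ determines an address on this line. Together with the row of $g$, this gives a variable, whose value we denote by $z_g$.

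For every block, every combinatorial line in it, and every link, we create a *constraint* of that block. It is a set of clauses on the variables of the link. The addresses of these variables are distinct, and we call them the *members* of the constraint. Below, $\theta$ and $\theta'$ range over the integers in $[-Z,Z]$.

For a pair $\{g,g'\}$, the clauses are
$$(z_g<\theta+1)\vee(z_{g'}>\theta)\qquad\text{and}\qquad(z_{g'}<\theta+1)\vee(z_g>\theta).$$
They all hold if and only if $z_g=z_{g'}$.

For the two triples of $i<i'$, take all $\theta,\theta'$ with $\theta'-\theta\notin sA_{ii'}$, and put $\theta''=\theta+\mu(\theta'-\theta)$. The clauses are, respectively,
$$(z_{p^+}>\theta)\vee(z_{q^+}<\theta')\vee(z_{r^+}>\theta''),\tag{2}$$
$$(z_{p^-}<\theta)\vee(z_{q^-}>\theta')\vee(z_{r^-}<\theta'').\tag{3}$$
Since $\mu\le4T$, every threshold in every clause has absolute value at most $8TZ$.

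### 3.2 Correctness

**Lemma 3.1** *If $G$ has a $\kappa$-clique, then some assignment satisfies all the constraints.*

**Proof:** Take the solution of (1) given by Lemma 2.4. In each gadget, define
$$\xi(e_i)=\xi_i,\quad\xi(p^\pm)=\xi_i,\quad\xi(q^\pm)=\xi_{i'},\quad\xi(r^\pm)=\xi_i+\mu(\xi_{i'}-\xi_i).$$
Give the variable $(a,t)$ the sum of $\xi(g)$ over the $NC$ letters $g$ of $a$. Since $|\xi(g)|\le12Tm^3$, this value lies in $[-Z,Z]$.

Along a combinatorial line we have $z_g=z_0+s\xi(g)$, where $z_0$ does not depend on $g$. Hence all pair constraints hold. Each triple satisfies $z_q-z_p\in sA_{ii'}$ and $z_r=z_p+\mu(z_q-z_p)$, so
$$z_r-\theta''=\mu(z_q-\theta')+(\mu-1)(\theta-z_p).$$
If (2) fails, both terms on the right are nonnegative and their sum is nonpositive. Since $\mu>1$, we get $z_p=\theta$ and $z_q=\theta'$. This contradicts $\theta'-\theta\notin sA_{ii'}$. The argument for (3) is symmetric. □

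**Lemma 3.2** *Let $X$ be a set of at least $\varepsilon k_0/2$ variables of one block. Suppose that an assignment to $X$ satisfies every constraint of that block whose variables all lie in $X$. Then $G$ has a $\kappa$-clique.*

**Proof:** Let $\rho$ be the fraction of the addresses of the block that occur in $X$ with at least two rows. Then $|X|\le(\rho T+1)|\Gamma|^N$, so $\rho\ge\varepsilon/2-1/T\ge\varepsilon/4$. Hence there are rows $t<t'$ such that at least an $\varepsilon/(2T^2)$-fraction of the addresses occur in $X$ with both $t$ and $t'$.

By the choice of $N$, these addresses contain a combinatorial line, with $s$ wildcards, say. All the variables of the gadget $\Gamma_{tt'}$ on this line lie in $X$, so all its constraints hold.

Fix $i<i'$, and let $\theta=z_{e_i}$ and $\theta'=z_{e_{i'}}$. The pair constraints give $z_{p^\pm}=\theta$, $z_{q^\pm}=\theta'$, and $z_{r^+}=z_{r^-}$. If $\theta'-\theta\notin sA_{ii'}$, then (2) gives $z_{r^+}>\theta''$ and (3) gives $z_{r^-}<\theta''$, which is impossible. Therefore $\xi_i=z_{e_i}/s$ solves (1). □

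## 4 The Lower Bound for Strips

Set
$$\eta=\frac1{100\,jTZ},\qquad\delta=\frac{\eta}{100j},\qquad w=1-2\eta .$$
We give every block one *anchor* for each of its variables. An anchor counts as a constraint of that block, with one variable, one member, and no clauses.

### 4.1 Lines and sites

We identify a nonvertical line with the affine function whose graph it is.

**Lemma 4.1** *One can choose a nonvertical line $\ell_a$ for each address $a$, and a point, called its site, for each constraint, so that the following hold.*

*(a) The lines have distinct slopes. The lines of the three members of a triple constraint satisfy $\ell_r=\ell_p+\mu(\ell_q-\ell_p)$.*

*(b) The site of a constraint lies on $\ell_a$ if and only if $a$ is a member.*

*(c) Constraints of different blocks have different sites. If three constraints of three different blocks have collinear sites, then they have a common member.*

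*(d) The site of a constraint in window $c$ has abscissa within $\delta$ of $c$.*

**Proof:** We ignore the anchors until the last step.

*An embedding in high dimension.* Give the letters other than the $r^\pm$ distinct standard basis vectors $v_g$, and put $v_r=v_p+\mu(v_q-v_p)$ for each triple link. Comparing supports shows that the line spanned by the vectors of a link contains the vector of no other letter. For a word $b$, let $v_b$ be the concatenation of the vectors of its letters. For an address $a=(b_1,\dots,b_C)$, let
$$U_a=(1,v_{b_1})\otimes\cdots\otimes(1,v_{b_C}).$$
These points lie in the affine hyperplane on which the first coordinate is $1$. Within a block in window $c$, the point $U_a$ is an injective affine function of $v_{b_c}$. So the members of a constraint span a line, its *support line*, and the members of a triple constraint satisfy $U_r=U_p+\mu(U_q-U_p)$.

For a block $B$ in window $c$, let $V_B$ be the linear space obtained by letting the $c$th factor vary freely. All its elements are pure tensors, and a nonzero pure tensor determines its factors up to scalars. Consequently, $U_a\in V_B$ only if $a\in B$. Moreover, for $B\ne B'$, the space $V_B\cap V_{B'}$ is zero or is spanned by one $U_a$. We obtain two facts.

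First, a support line contains $U_a$ only if $a$ is a member. Indeed, such an $a$ lies in the same block. Its free word agrees with the combinatorial line outside the wildcards, and on the wildcards it carries a single letter of the link.

Second, support lines from different blocks are not parallel, and they can meet only at a point $U_a$.

*Projection to the plane.* Choose linear functionals $\alpha,\beta$ on the tensor space, and put $\ell_a(x)=\alpha(U_a)x+\beta(U_a)$. The identity in (a) is automatic. When the slopes are distinct, the lines of the members of a constraint meet in one point, which we take as its site. By duality, the site corresponds to the image of the support line under $\pi=(\alpha,\beta)$. We require that

1. the numbers $\alpha(U_a)$ are distinct;
2. $\pi(U_a)$ avoids the image of each support line that does not contain $U_a$;
3. three support lines from three different blocks that have no common point are mapped to lines that are neither concurrent nor all parallel.

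These conditions imply (a), (b), and (c). For the first part of (c), note that two constraints with the same site have the same members by (b), and thus lie in the same block.

Each individual requirement says that a polynomial of bounded degree in the entries of $\pi$ does not vanish. We claim that none of these polynomials is identically zero. This is clear for 1 and 2.

For 3, consider three distinct lines in $\mathbb R^D$, $D\ge3$, with no common point, finite or at infinity. It suffices to show that some parallel projection to $\mathbb R^{D-1}$ preserves these properties, since we can then iterate. If the images have a common point, then a transversal of the three lines passes through the center of projection, which is a point at infinity. If two of the lines are coplanar, all transversals lie in two planes: the plane of those two lines, and the plane spanned by their common point and the third line. If the lines are pairwise skew, each point of the first line lies on at most one transversal, and at most one transversal lies at infinity. In either case, the centers to be avoided form a set of dimension at most one. This remains true when we add the centers that collapse a line or identify two lines. The hyperplane at infinity has dimension at least two, so a suitable center exists.

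Thus 1–3 hold for a dense set of maps $\pi$. To obtain (d), choose a linear functional $\chi$ that takes distinct values on the vectors $v_b$. The tensor $U_a$ includes the coordinates of every $v_{b_c}$, so there is a map $\pi_0$ for which
$$\ell_a(x)=\sum_{c=1}^C\chi(v_{b_c})\,(x-c).$$
For $\pi_0$, any two lines of a block in window $c$ cross at abscissa exactly $c$. We take a map $\pi$ that satisfies 1–3 and is sufficiently close to $\pi_0$.

*Anchors.* Add the sites of the anchors one at a time. For an anchor with member $a$ in window $c$, choose a point of $\ell_a$ with abscissa within $\delta$ of $c$. Avoid the earlier sites, the other lines $\ell_{a'}$, and every line other than $\ell_a$ through two earlier sites. Only finitely many points are excluded, and (b)–(d) are preserved. □

### 4.2 The point set

Let $H$ be a large integer, specified below. The *height* of a point $(x,y)$ with respect to a variable $\nu=(a,t)$ is
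$$h_\nu(x,y)=y-H\ell_a(x)-4t .$$

**Points for clauses.** We associate an equation with each literal:
$$z_\nu>\theta:\quad h_\nu=\tfrac12+\eta\theta,\qquad\qquad z_\nu<\theta:\quad h_\nu=-\tfrac12+\eta\theta .$$
For every clause we create the point that satisfies the equations of all its literals. For two literals this point exists because the slopes are distinct.

For a triple, Lemma 4.1(a) and the choice of rows give
$$h_r=h_p+\mu(h_q-h_p)\pm\mu,$$
with the upper sign for (2) and the lower sign for (3). The first two literals prescribe $h_p=\pm\frac12+\eta\theta$ and $h_q=\mp\frac12+\eta\theta'$. Substituting yields $h_r=\pm\frac12+\eta\theta''$, which is the equation of the third literal. This cancellation is the purpose of the rows.

**Points for anchors.** For an anchor with variable $\nu$, we create a *column* of points at the abscissa of its site. Their heights $h_\nu$ run from $-\frac12+\eta(Z+1)$ to $\frac12-\eta(Z+1)$ in steps of $\delta$. Both ends are multiples of $\delta$.

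**Scaling.** Every point created for a constraint has height in $[-0.6,\,0.6]$ with respect to each variable of that constraint. If the point is $(x,y)$, then $(x,y/H)$ therefore lies within $O(1/H)$ of the site, where the constant does not depend on $H$. Choose $H$ so large that

- every point created in window $c$ has abscissa within $2\delta$ of $c$;
- no strip of width $1/H$ contains three points $(x,y/H)$ that come from three constraints with noncollinear sites.

Let $M$ be the vertical extent of the created points, and let $\Lambda=\max\{H,\,2(M+1)/\delta\}$. The set $S$ is obtained by applying the stretch $(x,y)\mapsto(\Lambda x,y)$ to all the created points.

We continue to use the unstretched coordinate $x$, but *width* always means Euclidean width after the stretch. The stretch does not affect vertical widths.

### 4.3 Correctness

**Lemma 4.2** *If $G$ has a $\kappa$-clique, then $k$ strips of width $w$ cover $S$.*

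**Proof:** Take the assignment of Lemma 3.1. For each variable $\nu$, use the strip
$$|h_\nu-\eta z_\nu|\le\tfrac12-\eta .$$
Its vertical width is $w$, so its width is at most $w$. It contains the columns of $\nu$, because $|z_\nu|\le Z$. It contains a point of height $\frac12+\eta\theta$ if $z_\nu\ge\theta+1$, and a point of height $-\frac12+\eta\theta$ if $z_\nu\le\theta-1$; here we use $|\eta\theta|\le0.08$. Every clause has a true literal, so every clause point is covered. □

A strip *touches* a constraint if it contains a point created for that constraint.

**Lemma 4.3** *Let $\sigma$ be a strip of width at most $w/j+\delta$ that touches constraints of at least three blocks. Then a unique address $a$ is a member of every constraint that $\sigma$ touches. Moreover, $\sigma$ has vertical width at most $w/j+2\delta$.*

**Proof:** The width of $\sigma$ is at most $1$, and the map $(\Lambda x,y)\mapsto(x,y/H)$ shrinks all distances by a factor of at least $H$. By the choice of $H$, any three constraints touched by $\sigma$ have collinear sites. By Lemma 4.1(c), three of them from different blocks have a common member $a$ and distinct sites. Hence the sites of all touched constraints lie on $\ell_a$, and Lemma 4.1(b) gives the first claim.

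These three blocks contain $a$, so they lie in different windows. Thus $\sigma$ contains two points of $S$ whose horizontal distance after the stretch is at least $\Lambda/2$ and whose vertical distance is at most $M$. If $\omega$ is the angle between $\sigma$ and the horizontal, then $(\Lambda/2)|\sin\omega|\le M+1$. So $|\sin\omega|\le\delta$, and the vertical width exceeds the width by at most $\delta$. □

In the situation of Lemma 4.3, we say that $\sigma$ *follows* $a$.

**Lemma 4.4** *If at most $(j+1-\varepsilon)k$ strips of width $w/j+\delta$ cover $S$, then $G$ has a $\kappa$-clique.*

**Proof:** We find one block in which the cover induces an assignment as in Lemma 3.2.

STEP 1: *Discarding blocks.* A strip that follows no address touches constraints of at most two blocks. We say that it *spoils* these blocks.

Suppose that $\sigma$ follows $a$, and write its median as $y=H\ell_a(x)+\phi(x)$. Let $\operatorname{row}_\sigma(x)$ be the element of $\{0,\dots,T+1\}$ nearest to $\phi(x)/4$, with ties broken downward. As $\phi$ is affine, this function is monotone. It is therefore nonconstant on at most $T+1$ of the disjoint intervals $J_c=[c-\frac13,c+\frac13]$. For each such $c$, we say that $\sigma$ *spoils* the block in window $c$ that contains $a$.

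In total, at most $(j+1)(T+1)k$ of the $Ck/k_0$ blocks are spoiled. By the choice of $C$, this is a fraction of at most $\varepsilon/(2(j+1))$.

STEP 2: *Choosing a block.* The *load* of a block is the number of strips that follow one of its addresses. A strip contributes to at most $C$ loads, so the average load is at most $(j+1-\varepsilon)k_0$. Hence some unspoiled block $B$, in window $c$ say, has load at most
$$\frac{(j+1-\varepsilon)k_0}{1-\varepsilon/(2(j+1))}\le\Bigl(j+1-\frac\varepsilon2\Bigr)k_0 .\tag{4}$$

*Assign* a strip $\sigma$ to the variable $(a,t)$ of $B$ if it follows $a$ and $\operatorname{row}_\sigma=t$ on $J_c$. Each strip is assigned to at most one variable. We use two properties.

(P1) *A strip that touches a constraint of $B$ is assigned to a variable of that constraint.* Since $B$ is unspoiled, the strip follows a member $a$ of the constraint, and its row is constant on $J_c$. Let $(a,t)$ be the corresponding variable. At the point that the strip contains, $|\phi(x)-4t|\le0.6+0.5<2$. So the row is $t$.

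(P2) *For a strip assigned to $\nu$, the heights $h_\nu$ of its two boundaries change by at most $0.24\eta$ over the abscissas of the points created in $B$.* Indeed, $|\phi-4t|\le2$ on $J_c$, so the slope of $\phi$ has absolute value at most $6$. The abscissas differ by at most $4\delta\le\eta/25$.

STEP 3: *Counting.* Let $\nu$ be a variable of $B$. By (P1), its column in $B$ is covered by the strips assigned to $\nu$. Intersect these strips with the vertical line of the column, and extend each resulting interval by $\delta/2$ at both ends. The extended intervals have length at most $w/j+3\delta\le1/j$. They cover the segment spanned by the column, whose length is
$$1-2\eta(Z+1)\ge1-\frac1{25j}.$$
So at least $j$ strips assigned to $\nu$ meet the column.

Let $X$ be the set of variables of $B$ to which exactly $j$ strips are assigned. The load of $B$ is at least $(j+1)k_0-|X|$, so (4) gives $|X|\ge\varepsilon k_0/2$.

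STEP 4: *Reading off values.* Let $\nu\in X$. All $j$ strips assigned to $\nu$ meet its column. The union of their extended intervals is thus a single interval $I_\nu$ of heights, of length at most $w+3j\delta=1-1.97\eta$.

Write the midpoint of $I_\nu$ as $\eta\zeta_\nu$, and let $z_\nu$ be an integer nearest to $\zeta_\nu$. Since $I_\nu$ contains both ends of the column, $|\zeta_\nu|\le Z+0.015$. Hence $z_\nu\in[-Z,Z]$.

Consider a clause of a constraint of $B$ whose variables all lie in $X$. By (P1), its point lies in a strip assigned to one of these variables, say $\nu$. If the literal of $\nu$ is $z_\nu>\theta$, then (P2) gives
$$\tfrac12+\eta\theta\le\eta\zeta_\nu+\tfrac12-0.985\eta+0.24\eta .$$
Thus $\zeta_\nu\ge\theta+0.745$, so $z_\nu\ge\theta+1$ and the literal is true. The case $z_\nu<\theta$ is symmetric. Lemma 3.2 now yields a $\kappa$-clique. □

**Running time.** The numbers of variables and constraints are at most $f(\kappa)$, and each constraint creates at most $f(\kappa)m^6$ points.

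In Lemma 4.1, the points $U_a$ and the map $\pi_0$ depend only on $\kappa$, $j$, and $\varepsilon$. Hence (d) survives a perturbation of $\delta/f(\kappa)$ in each entry of $\pi_0$. The product of the polynomials in 1–3 is nonzero and has degree at most $f(\kappa)$. It therefore has a non-root in a rational grid of $f(\kappa)$ such perturbations, which we search exhaustively. The site of each anchor is likewise chosen among $f(\kappa)$ candidates.

All lines and sites then have rational coordinates of $f(\kappa)\log m$ bits. A noncollinear triple of sites thus has width at least $2^{-f(\kappa)\log m}$, so $H$ and $\Lambda$ also need only $f(\kappa)\log m$ bits. The same bound holds for a common denominator of the coordinates of $S$, because these are built from $f(\kappa)$ rational parameters and integer thresholds. After clearing denominators, we obtain the following.

**Theorem 4.5** *Fix an integer $j\ge1$ and $0<\varepsilon<1$. Given a set $S$ of $n$ points in the plane, a width $w$, and an integer $k$, it is W[1]-hard, with parameter $k$, to distinguish between the following cases:*

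*(i) $k$ strips of width $w$ cover $S$;*

*(ii) no set of at most $(j+1-\varepsilon)k$ strips of width $w/j$ covers $S$.*

*This holds even for integer coordinates of $h(k)\log n$ bits, for some computable function $h$.*

**Corollary 4.6** *Fix $0<\lambda\le1$. A cover by $(\lfloor1/\lambda\rfloor+1)k$ strips of width at most $\lambda w^*$ can be computed in $f(k)\,n\log n$ expected time. If, for some fixed $\varepsilon>0$, a cover of this width by at most $(\lfloor1/\lambda\rfloor+1-\varepsilon)k$ strips can always be computed in fixed-parameter time, then Clique has a fixed-parameter algorithm, which is randomized if the covering algorithm is.*

**Proof:** The first part is Lemma 2.3. For the second, run the covering algorithm on the instances of Theorem 4.5 with $j=\lfloor1/\lambda\rfloor$. In case (i) it returns a cover of the stated size and of width at most $\lambda w\le w/j$. In case (ii) no such cover exists. □

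When $1/\lambda$ is not an integer, smaller covers need not exist at all. The substance of the corollary lies at $\lambda=1,\frac12,\frac13,\dots$, where a cover by $k/\lambda$ strips always exists.

**Remark 4.7** The directions of the strips in Lemma 4.2 are computed by the reduction and do not depend on the clique. Theorem 4.5 therefore remains true when the strips must use a given set of at most $k$ directions. This is the fixed-orientation model of [1, Section 5.2].

**Remark 4.8** The loss of $\varepsilon k$ cannot be replaced by a constant. The thinnest strip around a cluster is determined by at most three points, so one can guess $c$ strips of an optimal cover in $n^{O(c)}$ ways. Applying Lemma 2.3 to the remaining points, and keeping the best outcome, gives $2k-c$ strips of width at most $w^*$ in expected time $f(k)\,n^{O(c)}$.

## 5 Extensions to Higher Dimensions

Throughout this section, $d\ge3$ is fixed.

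### 5.1 Covering with slabs

**Theorem 5.1** *Theorem 4.5 holds for slabs in $\mathbb R^d$.*

**Proof:** Let $S$ be the planar set of Section 4.2, before denominators are cleared, and let $W=(1+\operatorname{diam}S)/\delta$. Choose a set $Q$ of $(j+1)k(d-2)+1$ points in $\mathbb R^{d-2}$, no $d-1$ of which lie in a slab of width $W$. A scaled set of integer points on the moment curve has this property, and its coordinates need $f(\kappa)\log m$ bits. The new instance is $S\times Q$.

If $G$ has a $\kappa$-clique, the products of the strips of Lemma 4.2 with $\mathbb R^{d-2}$ cover $S\times Q$.

Conversely, suppose that at most $(j+1-\varepsilon)k$ slabs of width $w/j$ cover $S\times Q$. Write the unit normal of a slab as $(u,u')\in\mathbb R^2\times\mathbb R^{d-2}$. If $\|u'\|>\delta$, the points $q\in Q$ for which the slab meets $S\times\{q\}$ lie in a slab of width $W$. There are thus at most $d-2$ of them.

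Some copy $S\times\{q\}$ is therefore met only by slabs with $\|u'\|\le\delta$. They intersect its plane in strips of width at most $(w/j)/\sqrt{1-\delta^2}\le w/j+\delta$. By Lemma 4.4, $G$ has a $\kappa$-clique. □

Edwards and Varadarajan [9] compute $k$ slabs of width at most $1+\varepsilon$ times the optimum for integer points in $[-\Delta,\Delta]^d$. Their running time is $n(\log\Delta)^{O(1)}$, where the constants and the exponent depend on $k$, $d$, and $\varepsilon$. For coordinates of $h(k)\log n$ bits this is fixed-parameter time. On such inputs, cutting their slabs matches Theorem 5.1.

### 5.2 Covering with cylinders

Agarwal and Procopiuc observe that cutting a cylinder of diameter $8w^*$ into cylinders of diameter $w^*$ takes exponentially many pieces in $d$ [1, Remark 5.3]. A cylinder that is only slightly too wide needs just $d$ pieces, by the standard covering of a ball in the directions of a simplex.

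**Theorem 5.2** *Let $w^*$ be the smallest diameter of $k$ congruent cylinders that cover a set of $n$ points in $\mathbb R^d$. A cover by $dk$ cylinders of diameter at most $w^*$ can be computed in $f(k)\,n\log n$ expected time. For every fixed $\varepsilon>0$, computing such a cover with at most $(2-\varepsilon)k$ cylinders is W[1]-hard.*

**Proof:** Let $D=d-1$, and let $u_0,\dots,u_D$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^D$. A point $x$ of norm $\rho\le1$ satisfies $\langle x,u_i\rangle\ge\rho/D$ for some $i$. Then
$$\|x-u_i/D\|^2\le\rho^2-\frac{2\rho}{D^2}+\frac1{D^2}\le1-\frac1{D^2},$$
because the middle expression is convex in $\rho$ and $D\ge2$.

So a cylinder can be covered by $d$ parallel cylinders whose diameter is smaller by the factor $\sqrt{1-1/D^2}$. Apply this to the output of Theorem 2.1 with $\varepsilon=1/(2D^2)$.

For the lower bound, place the instance of Theorem 4.5, with $j=1$, in a plane of $\mathbb R^d$. A strip of width $w$ in this plane lies in a cylinder of diameter $w$. Conversely, the orthogonal projection of such a cylinder onto the plane lies in a strip of width $w$. The two covering problems therefore coincide on this instance. □

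## 6 Conclusions

Unless Clique has a randomized fixed-parameter algorithm, cutting an approximate strip cover achieves the best constant factor attainable in fixed-parameter time, for every fixed target width $\lambda w^*$ with $0<\lambda\le1$. For cylinders we have not determined the threshold, and we do not know whether it grows with the dimension. In the plane, it remains open whether a fixed-parameter algorithm can find $2k-g(k)$ strips of width $w^*$ for some unbounded function $g$.
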